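# A Dichotomy for Learning Bayesian Networks with Negative Ancestral Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A negative ancestral constraint forbids one node of a Bayesian network from being an ancestor of another. Structure learning under such constraints is known to be NP-hard even if two paths cover the constraint graph. We determine which constraint graphs make it tractable. The answer depends on the independence number $\alpha$ of the graph and on a new parameter, the *risk number* $\rho$: the largest number of permitted parents of one node that could pass a forbidden ancestor on to it. First, we solve optimization, weighted counting, and sampling in time $2^{O(\alpha+\rho^2)}n^{O(1)}$. Both terms of the exponent are optimal under the exponential time hypothesis. We then show that every constraint graph can encode all instances of Independent Set of size proportional to $\alpha+\rho$. Finally, we obtain a dichotomy for classes of constraint graphs that are closed under node deletion. All three problems are solvable in polynomial time if $\alpha+\rho$ is bounded, and all three are hard otherwise. There are exactly six minimal hard classes, two of which consist of partial orders.

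## 1 INTRODUCTION

Score-based learning of a Bayesian network asks for a directed acyclic graph (DAG) that maximizes a product of local scores. The task is NP-hard (Chickering, 1995), but it becomes easy if an expert supplies a topological order. Usually the expert knows less, for example only that certain variables cannot cause certain others, even indirectly. Such statements are called *negative ancestral constraints*. They have been incorporated into exact and local search (Chen et al., 2016; Li and van Beek, 2018), inferred from independence tests to restrict the possible orders (Chen et al., 2021), and enforced in continuous optimization (Ban et al., 2024; Li et al., 2026).

The closest work to ours is by Harviainen and Parviainen (2025), who collect the constraints into a DAG and parameterize by its path cover number. If the edges are read as *precedence constraints*, which must all hold in one topological order, then a bounded path cover number gives polynomial-time optimization, counting, and sampling. This extends dynamic programming over ideals (Steiner, 1990; Parviainen and Koivisto, 2013). For negative constraints, they prove that optimization is NP-hard already at path cover number two, and they leave counting and sampling unstudied.

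The path cover number thus does not explain when negative constraints help, and we ask what does. The answer is a local property. Call $x$ a *risky parent* of $v$ if $x$ may be an ancestor of $v$, but some node that is forbidden for $v$ is permitted for $x$. The *risk number* $\rho$ is the largest number of risky parents of a node. Together with the independence number $\alpha$ of the constraint graph, it determines the border of tractability.

In this paper, we show that a constraint graph with small $\alpha$ and $\rho$ is a bucket order with few exceptions at each position, although the total number of exceptions can be large. This gives fixed-parameter algorithms for all three problems. Conversely, every graph with large $\alpha+\rho$ supports hard instances. For classes closed under node deletion, the two directions meet in a dichotomy. Table 1 lists the results.

**Table 1:** Results for negative ancestral constraints, with polynomial factors omitted. The lower bounds hold with parent sets of size at most two. The last two rows assume the exponential time hypothesis (its randomized version for sampling).

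| Constraint graphs | Optimization | Counting | Sampling |
|---|---|---|---|
| All (Thms. 5, 6) | $2^{\alpha+O(\rho^2)}$ | $2^{O(\alpha+\rho^2)}$ | $2^{O(\alpha+\rho^2)}$ |
| Any hereditary class with unbounded $\alpha+\rho$ (Thm. 11) | NP-hard | #P-hard | not polynomial unless NP = RP |
| $\rho=0$ (Thm. 13) | not $2^{o(\alpha)}$ | not $2^{o(\alpha)}$ | not $2^{o(\alpha)}$ |
| $\alpha\le2$ (Thm. 13) | not $2^{o(\rho^2)}$ | not $2^{o(\rho^2)}$ | not $2^{o(\rho^2)}$ |

## 2 PRELIMINARIES

We first state the problems, in the setting of Harviainen and Parviainen (2025), and then introduce our parameters.

### 2.1 Bayesian Networks

Let $N$ be a set of $n$ nodes. The input lists, for each $v\in N$, the parent sets that have a positive *local score* $s_v$. All other parent sets have score zero. The scores are rational, and the length of the input is polynomial in $n$. A DAG $G$ with parent sets $A_v$ has the score $s(G)=\prod_{v}s_v(A_v)$.

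We consider three problems over the DAGs that satisfy given constraints. DAG OPTIMIZATION asks for one of maximum score, DAG COUNTING for the sum of their scores, and DAG SAMPLING for one drawn with probability proportional to its score, assuming that the sum is positive.

### 2.2 Ancestral Constraints

A *negative ancestral constraint graph* (NACG) is a DAG $D=(N,S)$, not necessarily transitive. The *forbidden set* of a node $v$ is
$$F_v=\{w:(v,w)\in S\}.$$
A DAG *satisfies* $D$ if no node $v$ has an ancestor in $F_v$.

A *precedence constraint graph* (PCG) is also a DAG $J$ on $N$, but $G$ satisfies it if the union $G\cup J$ is acyclic. We write $J_v$ for the parents of $v$ in $J$. An *ideal* of $J$ is a set $U\subseteq N$ with $J_v\subseteq U$ for all $v\in U$.

A class of NACGs is *hereditary* if it is closed under isomorphism and under taking induced subgraphs.

### 2.3 Risky Parents

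The set of *risky parents* of $v$ is
$$Z_v=\{x\in N\setminus F_v : F_v\not\subseteq F_x\},$$
and a node of $F_v\setminus F_x$ is a *witness* for $x$. Note that $v\notin Z_v$. The *risk number* of $D$ is $\rho=\max_v|Z_v|$.

The *independence number* $\alpha$ is the largest size of a set of pairwise non-adjacent nodes of $D$. If $D$ is transitive, it equals the path cover number by Dilworth's theorem.

For example, arrange the nodes into tiers of size at most $b$, and forbid every node from having an ancestor in a later tier. Then $\rho=0$. Now withdraw any constraints, as long as at most $t$ withdrawn edges cross each boundary between consecutive tiers. The risky parents of $v$ correspond to distinct withdrawn edges across the boundary after the tier of $v$, so $\rho\le t$. Similarly, $\alpha\le b+t$.

## 3 FEW RISKY PARENTS

Our algorithms build the DAG one node at a time. We need to bound the number of node sets that are encountered, as well as the information that must be stored about the paths within each set.

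### 3.1 Implied Precedence Constraints

Put two nodes in the same *bucket* if their forbidden sets are equal, and let $\tau$ be the size of the largest bucket. No node belongs to its own forbidden set, so each bucket is independent and $\tau\le\alpha$. Given an order $B_1,\dots,B_q$ of the buckets, we write $B_{i:j}=B_i\cup\dots\cup B_j$, which is empty if $i>j$.

**Lemma 1.** *The buckets can be ordered in polynomial time so that, for every $i$ and $v\in B_i$,*
$$F_v\subseteq B_{i+1:q}\subseteq F_v\cup Z_v.$$
*Moreover, $\alpha\le\tau+\rho$.*

*Proof.* Number the nodes in a topological order of $D$. Let $f(v)$ be the smallest number in $F_v$, or $n+1$ if $F_v$ is empty. Sort the buckets by increasing $f(v)$, and break ties by decreasing $|F_v|$.

If $w\in F_v$, then $f(v)\le w<f(w)$, which gives the first inclusion. If $F_v\subsetneq F_x$, then $f(x)\le f(v)$ and $|F_x|>|F_v|$, so $x$ is in an earlier bucket than $v$. Hence every $x\in B_{i+1:q}$ has $F_v\not\subseteq F_x$, which gives the second inclusion.

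Finally, take an independent set and let $v$ be a member in the earliest possible bucket $B_i$. The set is then contained in $B_i\cup Z_v$. □

Fix this order. For $0\le i\le q$, an *$i$-split* is a pair $(X,Y)$ with
$$X\subseteq B_{1:i},\qquad Y\subseteq B_{i+1:q},\qquad X\times Y\subseteq S.$$
Its size is $|X|+|Y|$. We show that there are splits that cover almost all nodes and agree with each other. The proof uses standard uncrossing, in the spirit of results that relate matching width to treewidth and pathwidth (Vatshelle, 2012; Razgon, 2014).

**Lemma 2.** *One can find in polynomial time an $i$-split $(X_i,Y_i)$ of size at least $n-\rho$ for each $i$, such that*
$$\emptyset=X_0\subseteq X_1\subseteq\dots\subseteq X_q=N.$$

*Proof.* The pair $(\emptyset,N)$ is a $0$-split, and $(N,\emptyset)$ is a $q$-split. For any other $i$, take $v\in B_i$. A node $x\in B_{1:i}\setminus Z_v$ is not in $F_v$ by Lemma 1, and therefore $F_v\subseteq F_x$. Thus $(B_{1:i}\setminus Z_v,\,F_v)$ is an $i$-split. By Lemma 1, it omits only nodes of $Z_v$.

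Let $(X_i,Y_i)$ be an $i$-split of maximum size and, subject to that, of minimum $|X_i|$. To compute it, take the bipartite graph of non-adjacent pairs between $B_{1:i}$ and $B_{i+1:q}$, with node weights $n+1$ on the first side and $n+2$ on the second. The split is a maximum-weight independent set of this graph, which can be found by a minimum cut.

For $i<q$, the pairs
$$(X_i\cap X_{i+1},\;Y_i\cup Y_{i+1})\qquad\text{and}\qquad(X_i\cup X_{i+1},\;Y_i\cap Y_{i+1})$$
are an $i$-split and an $(i+1)$-split. Their total size equals that of $(X_i,Y_i)$ and $(X_{i+1},Y_{i+1})$, so both have maximum size. The minimality of $|X_i|$ now gives $X_i\subseteq X_{i+1}$. □

Let $J$ be the subgraph of $D$ with the edge set $\bigcup_i(X_i\times Y_i)$. For $1\le i\le q$, define
$$P_i=B_{1:i-1}\setminus X_{i-1},\qquad Q_i=B_{i+1:q}\setminus Y_i.$$
Both sets have size at most $\rho$ by Lemma 2. Reading all of $D$ as a PCG could exclude valid DAGs, but reading $J$ in this way does not.

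**Lemma 3.** *Every DAG that satisfies the NACG $D$ satisfies the PCG $J$. Every ideal $U$ of $J$ has an index $i\ge1$ with*
$$X_{i-1}\subseteq U\subseteq N\setminus Y_i. \tag{1}$$
*In particular, $J$ has at most $2^{\tau+2\rho}n$ ideals.*

*Proof.* Let $G$ satisfy $D$, and let $U_i$ consist of $X_i$ and its ancestors in $G$. These sets grow with $i$, and $U_i\cap Y_i=\emptyset$ because $X_i\times Y_i\subseteq S$. Label each node by the least $i$ for which it is in $U_i$. The label never decreases along an edge of $G$ and strictly increases along an edge of $J$. Since $G$ is acyclic, so is $G\cup J$.

If $U=N$, then (1) holds with $i=q$. Otherwise, take the least $i$ with $X_i\not\subseteq U$. Every node of $Y_i$ then has a parent in $J$ that is outside $U$, and (1) follows. For a fixed $i$, condition (1) leaves only the nodes of $P_i\cup B_i\cup Q_i$ undecided. □

### 3.2 Optimization

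A *partial DAG* is a DAG whose node set $U$ is an ideal of $J$ and which violates no constraint of $D$. For each $v\notin U$, the nodes that $v$ cannot take as parents form the set
$$T_v=\{x\in U: x\text{ or an ancestor of }x\text{ is in }F_v\}.$$
The *state* of the partial DAG is $(U,T)$, where $T=(T_v)_{v\notin U}$. Although $T$ can have linearly many components, it takes few values.

**Lemma 4.** *For a fixed ideal $U$, the partial DAGs on $U$ have at most $2^{3\rho^2+\rho}$ different states.*

*Proof.* Fix $i$ as in (1). Every node outside $U$ lies in $P_i\cup B_i$ or in $B_{i+1:q}$.

If $x\in T_v\setminus F_v$, then $x$ has an ancestor $w\in F_v$. No constraint is violated, so $w\notin F_x$ and $x\in Z_v$. Therefore,
$$F_v\cap U\;\subseteq\; T_v\;\subseteq\;(F_v\cap U)\cup Z_v,$$
and $T_v$ has at most $2^\rho$ possible values. The nodes of $B_i\setminus U$ all have the same set $T_v$. The components indexed by $P_i\cup B_i$ thus have at most $2^{\rho(\rho+1)}$ joint values.

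For the remaining components, let $W$ be the set of nodes $w\in U$ that belong to $F_v$ for some $v\in B_{i+1:q}$, and fix one such node $v(w)$ for each $w$. These components are determined by the descendant sets of the nodes of $W$. By Lemma 1 and (1),
$$W\subseteq U\cap B_{i+1:q}\subseteq Q_i,$$
so $|W|\le\rho$.

Consider a descendant $x$ of $w\in W$. If $x\in B_{i+1:q}$, then $x\in Q_i$. If $x\in B_{1:i}$, then $x\notin F_{v(w)}$ by Lemma 1, while $w\in F_{v(w)}\setminus F_x$. In this case $x\in Z_{v(w)}$. The descendants of $w$ therefore lie in the set $Q_i\cup Z_{v(w)}$, which has size at most $2\rho$ and does not depend on the partial DAG. The remaining components thus have at most $2^{2\rho^2}$ joint values. □

We now define the *state graph*. A transition from $(U,T)$ chooses a node $v\notin U$ with $J_v\subseteq U$ and a listed parent set $A_v\subseteq U\setminus T_v$. It has weight $s_v(A_v)$ and leads to $(U\cup\{v\},T')$, where
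$$T'_u=\begin{cases}T_u\cup\{v\}&\text{if }v\in F_u\text{ or }A_v\cap T_u\ne\emptyset,\\ T_u&\text{otherwise}\end{cases}$$
for each $u\notin U\cup\{v\}$.

Adding $v$ as a sink changes the ancestors of no other node. The result is therefore a partial DAG exactly when $A_v\cap T_v=\emptyset$, and its state is then $(U\cup\{v\},T')$. By induction, the paths from the state with $U=\emptyset$ to the state with $U=N$ correspond bijectively to the pairs consisting of a positive-score DAG $G$ that satisfies $D$ and a topological order of $G\cup J$. The product of the weights on the path is $s(G)$. By Lemma 3, every such $G$ has at least one path.

By Lemmas 3 and 4, at most $2^{\tau+3\rho^2+3\rho}n$ states are reachable, and each has polynomially many transitions. We generate them in order of increasing $|U|$ and keep a path of maximum product to each. This proves the following.

**Theorem 5.** DAG OPTIMIZATION *with a NACG is solvable in time $2^{\alpha+O(\rho^2)}n^{O(1)}$.*

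For a NACG without edges, this is the classical bound $2^nn^{O(1)}$ (Ott et al., 2004).

### 3.3 Counting and Sampling

To count, we must keep exactly one path for each DAG. We use root-layerings (Kuipers and Moffa, 2015; Talvitie et al., 2019) and, like Harviainen and Parviainen (2025), apply them to the union of the DAG and a PCG.

The *depth* of $v$ is the number of nodes on a longest path of $G\cup J$ that ends at $v$. It is known as soon as $v$ is added. Sorting the nodes by depth, with ties broken by node number, gives one topological order of $G\cup J$, which we call *canonical*.

Extend the state by two sets $R$ and $R'$, both initially empty. Here $R$ holds the nodes of $U$ of the largest depth, and $R'$ holds those whose depth is one less. Writing $\Pi=A_v\cup J_v$, we permit a transition only in the following cases:

1. $\Pi\cap R\ne\emptyset$. Then $(R',R)$ becomes $(R,\{v\})$.
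2. $\Pi\cap R=\emptyset$, the number of $v$ exceeds all numbers in $R$, and either $\Pi\cap R'\neq\emptyset$ or $R'=\emptyset$. Then $v$ is added to $R$.

The first node always falls under case 2. Afterwards, case 1 holds exactly when $v$ is deeper than all nodes of $U$. Case 2 holds exactly when $v$ has the depth of the nodes of $R$ and a larger number than all of them. For this, note that $R'=\emptyset$ implies $R=U$. The permitted transitions are thus precisely those that keep the order canonical, and every positive-score DAG that satisfies $D$ has exactly one path.

The sets $U$, $U\setminus R$, and $U\setminus(R\cup R')$ are prefixes of the order, and hence ideals of $J$. They determine $R$ and $R'$, so at most $(2^{\tau+2\rho}n)^3\,2^{3\rho^2+\rho}$ extended states are reachable.

Let $\mathrm{tot}(\sigma)=1$ for the states $\sigma$ with $U=N$. For any other state, let $\mathrm{tot}(\sigma)$ be the sum of $s_v(A_v)\,\mathrm{tot}(\sigma')$ over its permitted transitions, where $\sigma'$ is the resulting state. The value at the initial state is the required sum of scores.

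To sample, start from the initial state and take each transition with probability $s_v(A_v)\,\mathrm{tot}(\sigma')/\mathrm{tot}(\sigma)$. These probabilities telescope to the desired distribution. All numbers involved have polynomial length, and so we obtain the next theorem.

**Theorem 6.** DAG COUNTING *with a NACG is solvable in time $2^{O(\alpha+\rho^2)}n^{O(1)}$. After preprocessing within the same bound,* DAG SAMPLING *takes expected polynomial time per sample.*

## 4 LIMITS OF TRACTABILITY

We reduce from problems on the independent sets of an undirected graph $\Gamma=(V,E)$ with $E\neq\emptyset$. Computing the independence number $\alpha(\Gamma)$ is NP-hard (Karp, 1972), and counting the independent sets is #P-hard (Provan and Ball, 1983). Under the exponential time hypothesis (ETH), $\alpha(\Gamma)$ cannot be computed in time $2^{o(|V|+|E|)}$ (Impagliazzo et al., 2001).

### 4.1 Encoding Independent Sets

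In the reduction of Harviainen and Parviainen (2025), a vertex gains score by taking a parent that makes it unusable for the edges. We borrow this idea. However, their reduction builds its own NACG, whereas ours has to work in a given one.

A *placement* of $\Gamma$ in $D$ consists of:

- a partition of $E$ into nonempty ordered *batches*;
- pairwise distinct nodes of $D$ for all vertices, edges, and batches;
- for each vertex $v$, a *marker* $m(v)\in N$ that is neither a vertex node nor an edge node.

We identify vertices and edges with their nodes and call the node of a batch its *collector*. Vertices may share a marker. The *endpoints* of a batch are the endpoints of its edges.

Given weights $\lambda_v>0$, we list the following scores:

- A vertex $v$ has $s_v(\emptyset)=1$ and $s_v(\{m(v)\})=\lambda_v$.
- An edge has two parent sets of score $1$. Each consists of one of its endpoints and the preceding edge of its batch, if there is one.
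- A collector has one parent set of score $1$, consisting of the last edge of its batch.
- Every other node has only the empty parent set, with score $1$.

A *selection* chooses a listed parent set for every node. It is described by the set $M$ of vertices that take their marker, together with one chosen endpoint of each edge. Its score is $\prod_{v\in M}\lambda_v$. It is *clean* if no chosen endpoint is in $M$. The sets $M$ of clean selections are exactly the independent sets of $\Gamma$.

We call a placement *valid* if it has one of two forms.

**(I)** There is one batch, and its collector is the marker of every vertex. The vertex nodes, the edge nodes, and the collector are pairwise non-adjacent in $D$.

**(II)** No marker is a collector, and:

- (a) $m(v)\notin F_v$ for every vertex $v$;
- (b) for every edge $e$, the set $F_e$ contains no endpoint of its batch and no earlier edge of its batch;
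- (c) for every collector $c$, the set $F_c$ contains no edge or endpoint of its batch, but it contains the markers of all these endpoints.

**Lemma 7.** *In a valid placement, a selection is a DAG that satisfies $D$ if and only if it is clean.*

*Proof.* Suppose that an edge chooses $v\in M$. There is then a path from $m(v)$ through $v$ to the collector of the batch. In form (I) this is a cycle, and in form (II) it violates a constraint by (c).

Now let the selection be clean. In form (I), a topological order of the placed nodes lists the vertices outside $M$, the edges, the collector, and finally $M$. There are no constraints among these nodes, and all other nodes are isolated.

In form (II), a topological order lists the markers, the vertices, the edges in batch order, and the collectors. Again, all other nodes are isolated. Markers and vertices outside $M$ have no ancestors. A vertex $v\in M$ has only the ancestor $m(v)$, which (a) permits. The ancestors of an edge or a collector are earlier edges and endpoints of its batch, which (b) and (c) permit. □

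A valid placement gives a reduction to each of the three problems.

*Optimization.* With $\lambda_v=2$, the maximum score is $2^{\alpha(\Gamma)}$.

*Counting.* An independent set $M$ has $2^{|E|-\sum_{v\in M}\deg(v)}$ clean selections. With $\lambda_v=2^{\deg(v)}$, the total score is therefore $2^{|E|}$ times the number of independent sets.

*Sampling.* Let every $\lambda_v$ equal $\lambda=2^{|V|+|E|+1}$. There are $\lambda/2$ selections, so those with $|M|<\alpha(\Gamma)$ have total score at most $\lambda^{\alpha(\Gamma)}/2$. A sample thus gives a maximum independent set with probability at least $2/3$. With these weights, the total score lies in $[\lambda^{\alpha(\Gamma)},\lambda^{\alpha(\Gamma)+1})$, so counting also reveals $\alpha(\Gamma)$.

**Theorem 8.** *Given any NACG $D$ and any graph $\Gamma$ with $|V|+|E|<(\alpha+\rho)/3$, a valid placement of $\Gamma$ in $D$ can be found in polynomial time.*

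*Proof.* By Lemma 1, we have $|V|+|E|<\max\{\tau,\rho\}$. If $\tau>|V|+|E|$, use a largest bucket and form (I).

Otherwise, use one batch whose collector is a node $c$ with $|Z_c|=\rho$. List $Z_c$ in a topological order of $D$, and assign its first $|V|$ nodes to the vertices and the next $|E|$ nodes to the edges. Let $m(v)$ be a witness in $F_c\setminus F_v$. The markers lie outside $Z_c\cup\{c\}$. Conditions (a) and (c) hold by the definition of risky parents, and (b) holds by the topological order. □

This already classifies arbitrary classes up to quasi-polynomial time, under a non-uniform strengthening of the ETH.

**Corollary 9.** *Suppose that, for some $\varepsilon>0$ and all large $k$, computing $\alpha(\Gamma)$ for graphs with $|V|+|E|\le k$ requires Boolean circuits of size $2^{\varepsilon k}$. Then* DAG OPTIMIZATION *on a class of NACGs is solvable in quasi-polynomial time if and only if $\alpha+\rho$ is polylogarithmic in $n$ on the class.*

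*Proof.* Theorem 5 gives one direction. Conversely, take an algorithm with running time $t(n)\ge n$ and hard-wire a member $D$ of the class into the reduction. By Theorem 8, this gives circuits of size $t(n)^{O(1)}$ for every $k<(\alpha+\rho)/3$. Hence $\alpha+\rho=O(\log t(n))$. □

### 4.2 Hereditary Classes

The *complete DAG* on a sequence has an edge from each node to every later node. Consider the following six families, indexed by $k\ge2$.

- **(O1)** $k$ isolated nodes.
- **(O2)** The complete DAG on $x_1,\dots,x_k$, together with a disjoint edge $a\to b$.
- **(O3)** The graph (O2) with all edges $x_i\to a$ added.
- **(O4)** The graph (O2) with all edges $b\to x_i$ added.
- **(O5)** The complete DAG on $x_1,\dots,x_k,b_1,\dots,b_k$ without the edges $x_i\to b_i$.
- **(O6)** The complete DAG on $x_1,\dots,x_k,b_k,\dots,b_1$ without the edges $x_i\to b_i$.

In (O1), we have $\alpha=k$. In (O2)–(O4), every $x_i$ is a risky parent of $a$. In (O5) and (O6), the nodes $x_1,\dots,x_{k-1}$ are risky parents of $x_k$. Thus $\alpha+\rho\ge k-1$ in every case.

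**Lemma 10.** *The sum $\alpha+\rho$ is unbounded on a hereditary class if and only if the class contains all members of one of the six families.*

*Proof.* We have just seen one direction. For the other, each member of a family is an induced subgraph of the next. It therefore suffices to fix $k$ and show that every $D$ with large enough $\alpha+\rho$ contains the $k$th member of some family as an induced subgraph. If $\alpha\ge k$, we find (O1). So assume that $\alpha<k$ and that $\rho$ is large.

Take a node $a$ with risky parents $x_1,\dots,x_\rho$, listed in a topological order, and choose witnesses $b_i\in F_a\setminus F_{x_i}$. No witness equals $a$ or any $x_j$. Color each pair $i<j$ by recording which ordered pairs of positions in the tuple $(a,x_i,b_i,x_j,b_j)$ are edges of $D$. There are at most $2^{20}$ colors. By Ramsey's theorem, there are $k+1$ indices whose pairs all have the same color, and we renumber them $1,\dots,k+1$. Since $\alpha<k$, the nodes $x_1,\dots,x_{k+1}$ induce a complete DAG.

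Suppose first that the edge $x_i\to b_j$ is absent for some $i\ne j$. If $i<j$, take $b=b_{k+1}$ and $K=\{x_1,\dots,x_k\}$. If $i>j$, take $b=b_1$ and $K=\{x_2,\dots,x_{k+1}\}$. In both cases, there are no edges from $K$ to $b$ or from $a$ to $K$. The edges from $K$ to $a$ are all present or all absent, and the same holds for the edges from $b$ to $K$. Both sets cannot be present, because they would form a cycle with $a\to b$. Thus $K\cup\{a,b\}$ induces (O2), (O3), or (O4).

Suppose next that $x_i\to b_j$ is present whenever $i\neq j$. The witnesses are then distinct, because $x_i\to b_i$ is absent. Since $\alpha<k$, they induce a complete DAG in increasing or decreasing order of index. For $i\le k$, the path $x_i\to x_{k+1}\to b_i$ excludes the edge $b_i\to x_i$. The first $k$ pairs therefore induce (O5) or (O6). □

**Theorem 11.** *Let $\mathcal D$ be a hereditary class of NACGs.*

1. *If $\mathcal D$ omits a member of each family (O1)–(O6), or equivalently if $\alpha+\rho$ is bounded on $\mathcal D$, then all three problems are solvable in polynomial time on $\mathcal D$.*
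2. *Otherwise,* DAG OPTIMIZATION *is NP-hard,* DAG COUNTING *is #P-hard, and* DAG SAMPLING *has no polynomial-time algorithm unless* NP = RP. *This holds even with parent sets of size at most two.*

*Proof.* The first part follows from Lemma 10 and Theorems 5 and 6. In the second part, $\mathcal D$ contains a whole family. Given $\Gamma$, construct its member with $k=3(|V|+|E|)+2$, and apply Theorem 8 and the reductions of Section 4.1. □

None of the six families is redundant. Their graphs of non-adjacent pairs are cliques for (O1), the graphs $K_{2,k}$ for (O2), stars with one isolated node for (O3) and (O4), and perfect matchings for (O5) and (O6). For $k\ge3$, a graph of one of these four kinds is not an induced subgraph of a graph of another kind. The center of the star has an incoming edge in (O3), but not in (O4). The four ends of two missing edges induce a graph with a Hamiltonian path in (O5), but not in (O6). The hereditary closures of the families are therefore exactly the minimal classes of the second part of the theorem.

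Only (O1) and (O2) are transitive, which gives a short answer for partial orders.

**Corollary 12.** *A hereditary class of transitive NACGs falls under the first part of Theorem 11 if and only if it omits some antichain and some disjoint union of a chain and a two-element chain.*

In particular, learning is hard when all but two nodes are totally ordered and a single constraint joins the other two. The members of (O3)–(O5) have Hamiltonian paths, so without transitivity the problems are hard already at path cover number one.

### 4.3 Optimality of the Exponent

The lower bound from Theorem 8 has an exponent linear in $\rho$, whereas that of our algorithms is quadratic. In the worst case, the quadratic term is needed. The idea is to let about $\rho$ collectors each reach about $\rho$ nodes far ahead in the order, while each collector adds only one risky parent to the nodes in between. The proof is in Appendix A.

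**Theorem 13.** *Assume the ETH. Neither* DAG OPTIMIZATION *nor* DAG COUNTING *is solvable in time $2^{o(\alpha)}n^{O(1)}$ on NACGs with $\rho=0$, or in time $2^{o(\rho^2)}n^{O(1)}$ on NACGs with $\alpha\le2$. This holds even with parent sets of size at most two. Under the randomized ETH, the same is true of* DAG SAMPLING.

## 5 CONCLUDING REMARKS

We classified the hereditary classes of negative ancestral constraint graphs for optimization, counting, and sampling. The border is the same for all three problems, and on its tractable side the degree of the polynomial does not depend on the class. Since $\tau$ and $\rho$ are easy to compute, one can check whether a given set of constraints guarantees fast learning before computing any local scores.

Some questions remain. For an individual NACG, our bounds place the exponent between the orders $\alpha+\rho$ and $\alpha+\rho^2$, and a finer invariant may locate it exactly. The quadratic lower bound uses non-transitive graphs, so partial orders may admit faster algorithms. Our reductions also choose the local scores freely, and we have not shown that these scores arise from data. Finally, we do not know the corresponding classification for positive ancestral constraints.

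## A PROOF OF THEOREM 13

By Section 4.1, given a valid placement of $\Gamma$, an algorithm for any of the three problems computes $\alpha(\Gamma)$, with bounded error in the case of sampling.

The NACG with $|V|+|E|+1$ isolated nodes has $\rho=0$ and admits a placement of form (I). This proves the first bound.

For the second bound, add isolated vertices so that $|V|=k^2$. We construct in polynomial time a graph $\Gamma'$ whose independence number determines $\alpha(\Gamma)$, and a valid placement of $\Gamma'$ in a NACG with $\alpha\le2$ and $\rho\le6k+2$. An algorithm with running time $2^{o(\rho^2)}n^{O(1)}$ would then compute $\alpha(\Gamma)$ in time $2^{o(|V|)}$, which the hypothesis excludes.

**The graph.** We use the standard replacement of a vertex by a path. Let $E=\{e_1,\dots,e_\ell\}$. For each $v\in V$, the graph $\Gamma'$ has a path $v^0,v^1,\dots,v^{2\ell}$. For each $e_t=\{u,v\}$, it also has the *cross edge* $\{u^{2t},v^{2t}\}$. We claim that
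$$\alpha(\Gamma')=\alpha(\Gamma)+\ell k^2.$$

Given an independent set $M$ of $\Gamma$, take the even copies of the vertices in $M$ and the odd copies of all other vertices. This set is independent and has size $|M|+\ell k^2$. Conversely, an independent set of $\Gamma'$ has at most $\ell+1$ vertices on each path, with equality only if it contains all even copies. The vertices for which equality holds are independent in $\Gamma$ because of the cross edges. This proves the claim.

**The batches.** Partition $V$ into sets $V_1,\dots,V_k$ of size $k$, and define
$$W_{rk+p}=\{v^r:v\in V_p\}\qquad(0\le r\le2\ell,\ 1\le p\le k).$$
The $k$ path edges between $W_j$ and $W_{j+k}$ form one batch, in any order. Each cross edge forms a batch of its own.

Say that a batch *opens* at the least $j$ for which $W_j$ contains one of its endpoints, and that it *closes* at the greatest such $j$. A batch that opens at $j$ closes at $j+k$ at the latest. At most two batches open at any $j$, since each value of $r$ has at most one cross edge.

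**The NACG.** Arrange the nodes in consecutive groups, one for each set $W_j$. Group $j$ lists, in this order:

1. the vertices of $W_j$;
2. the edges of the batches that close at $j$, in batch order;
3. the collectors of the batches that open at $j$;
4. a new node $m_j$, which is the marker of all vertices of $W_j$.

Start from the complete DAG on this sequence. Delete the edge $v\to m_j$ for every $j$ and $v\in W_j$. Also delete every edge that leads from a collector to an edge node or an endpoint of its own batch. Let $D$ be the result.

The placement is valid in form (II). The first deletions give (a). Each edge node comes after all endpoints and earlier edges of its batch, which gives (b). The second deletions give the first half of (c). The markers of the endpoints of a batch come after its collector, and no edge from a collector to a marker was deleted, which gives the second half.

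**The parameters.** Every deleted edge joins a marker or collector to a vertex node or edge node. The non-adjacent pairs of $D$ thus form a bipartite graph, and $\alpha\le2$.

Finally, let $u$ be a node in group $h$, and let $x\in Z_u$. If $x$ comes after $u$, then the edge $u\to x$ was deleted. There are at most $3k$ such nodes $x$, since a batch has at most $k$ edges and $2k$ endpoints.

If $x$ comes before $u$, take a witness $y\in F_u\setminus F_x$. It comes after $u$, so $x\to y$ is a deleted edge that passes over $u$. If $x$ is a vertex, then $y$ is its marker, and hence $x\in W_h$. If $x$ is a collector, then it lies in one of the groups $h-k,\dots,h$. These two cases account for at most $k$ and $2(k+1)$ nodes, respectively. Altogether,
$$\rho\le3k+k+2(k+1)=6k+2.\qquad\square$$
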